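\documentclass{article}
\usepackage[a4paper, total={6.5in,8.6in}]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Assump}{Assumption}[section]
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Coro}{Corollary}[section]
\newtheorem{Def}{Definition}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\tL}{\widetilde{L}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\Lval}{\widehat{L}^{\mathrm{val}}}
\DeclareMathOperator{\Var}{Var}
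\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\dist}{dist}

\title{Learning the POT Bias Correction in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bias corrections for the empirical stable tail dependence function rest on a second-order model for the Peaks-Over-Threshold (POT) approximation. This paper shows that, when many weakly dependent low-dimensional margins are estimated together, the correction can be learned without that model. We construct a rank-based estimator whose inputs are lower bounds on the smoothness of the target and on the effective number $D$ of independent margins. It satisfies an oracle inequality with leading constant one over any polynomially long list of competitors fitted on a training sample of size $n(1-o(1))$. The main result concerns the extremal coefficients of polynomially many pairs whose copulas lie in a regular $q$-parameter family that is unknown to the statistician. Suppose that the bias at tail level $u$ is $O(u^{\beta})$ with $\beta>1/2$, that the target is smooth enough, and that $D\geq n^{\gamma}$ with $\gamma>q/2+1/(2\beta)$. Then the average mean squared error is asymptotically no larger than the semiparametric efficiency bound of the true family. A minimax lower bound over $q$-dimensional families shows that the root-$n$ rate is unattainable below this exponent.
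\end{abstract}

\section{Introduction}

What one river cannot reveal about its floods, a thousand rivers may. Let $X_{1},\dots,X_{n}$ be i.i.d.\ random vectors in $\bbR^{d}$ with continuous, unknown marginal distribution functions $F_{1},\dots,F_{d}$. The dimension and the distribution may change with $n$. Put $U_{i}^{(j)}=1-F_{j}(X_{i}^{(j)})$ and
\[
\Lambda(y)=\Prob\big(U_{1}^{(j)}\leq y_{j}\ \text{for some}\ j\big),\qquad y\in[0,1]^{d}.
\]
The object of interest is the stable tail dependence function $L$ of Huang (1992).

\begin{Assump}[First-order condition]\label{as:first}
The limit $L(y)=\lim_{u\downarrow0}\Lambda(uy)/u$ exists for all $y\in[0,\infty)^{d}$.
\end{Assump}

Let $R_{i}^{(j)}$ be the rank of $X_{i}^{(j)}$ in its coordinate, counted from the largest value. The empirical estimator of $L$ is
\[
\hL_{k}(x)=k^{-1}\#\big\{i: R_{i}^{(j)}\leq kx_{j}\ \text{for some}\ j\big\}.
\]
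If $d$ is fixed and one knows only that $\Lambda(uy)/u-L(y)=O(u^{\beta})$, the best possible rate is $n^{-\beta/(2\beta+1)}$ (Drees and Huang, 1998). There are two standard ways to do better, and each requires a model.

The first is bias correction. Under a second-order condition with parameter $\rho<0$, the leading bias of $\hL_{ka}$ is $a^{-\rho}$ times that of $\hL_{k}$, so it can be cancelled by combining thresholds. Foug\`eres et al.\ (2015), Beirlant et al.\ (2016), and Goegebeur et al.\ (2017) do this with an estimated $\rho$, under a further third-order condition. The second way is to fit a parametric copula to the whole sample. This gives the rate $n^{-1/2}$ and can be done efficiently (Chen et al., 2006), but the resulting tail estimate can be badly wrong when the family is misspecified (Frahm et al., 2005).

Our starting point is Zou (2022). That paper estimates $\rho$ with a penalty that pushes the estimate away from zero, and it pools the estimate over several points $x$. The estimator is proved to be consistent, with or without the penalty. In simulations it lowers the criterion
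\begin{equation}\label{eq:mse}
\MSE(\check L)=\Exp\|\check L-L\|^{2},\qquad\text{where}\quad \|f\|^{2}=\langle f,f\rangle,\quad \langle f,g\rangle=\frac1p\sum_{x\in\cX}f(x)g(x),
\end{equation}
and $\cX$ is a set of $p$ evaluation points. This suggests treating the plugged-in $\rho$ as a tuning parameter shared by all $x\in\cX$. Can the best shared correction be found from the data? If so, is a model for the bias needed at all?

The answers depend on how much independent information $\cX$ carries. For two candidates $f$ and $g$,
\[
\|f-L\|^{2}-\|g-L\|^{2}=\|f\|^{2}-\|g\|^{2}-2\langle f-g,L\rangle,
\]
so a comparison involves only one weighted average of $L$ over $\cX$. Suppose that the points of $\cX$ refer to different, weakly dependent groups of coordinates, such as neighboring pairs of sites in a large region. Then this average can be estimated accurately at a threshold far too high for any single pair, and at that threshold the bias is small.

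We turn this observation into a single rank-based estimator. It is given a smoothness index $s$ for $L$ and an effective dimension $D$ (Assumptions \ref{as:smooth} and \ref{as:dim}). We prove the following, with no second-order condition.
\begin{itemize}
\item Up to an explicit remainder, the estimator is as good as the best of polynomially many competitors fitted on a training sample of size $n(1-o(1))$ (Theorem \ref{th:oracle}). If the bias is $O(u^{\beta})$, $s>1$, and $D$ is at least a positive power of $n$, the remainder is smaller than $n^{-\beta/(2\beta+1)}$ by a power of $n$.
\item Suppose also that $\cX$ indexes polynomially many pairs whose copulas lie in an unknown regular $q$-parameter family, that $2/s+1/\beta<2$, and that $D\geq n^{\gamma}$ with $\gamma>q/2+1/(2\beta)$. Then the estimator does asymptotically as well, \emph{constant included}, as an efficient fit of the true family to each pair (Theorem \ref{th:eff}). It is not told the family, $q$, or $\beta$. This is our main result.
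\item For polynomially many independent pairs and $2/s+1/\beta\leq2$, we find the minimax rate, up to logarithms, over unknown $q$-dimensional families on which the extremal coefficient is a Lipschitz function of the copula (Theorems \ref{th:rate} and \ref{th:lower}). The critical exponent for root-$n$ estimation is $q/2+1/(2\beta)$.
\end{itemize}

Several earlier works are close to ours. Northrop et al.\ (2017) compare univariate thresholds by their predictions above a higher validation threshold. Aghbalou et al.\ (2022) give guarantees for cross-validation at a fixed tail level and leave aside the bias relative to the limit. B\"ucher et al.\ (2026) linearize $\hL_{k}$ uniformly over many low-dimensional margins, with the bias of each margin remaining in the bound. For a single tail index, see Carpentier and Kim (2015) and Lederer et al.\ (2025) on adaptive thresholds, and Zhou (2026) on inference when $\rho$ is unknown. To our knowledge, no previous estimator of tail dependence reaches the efficiency bound of a copula family without being given that family or a list containing it.

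We also borrow ideas from outside extreme value theory. Regressing a noisy replicate on other statistics across many units is an empirical Bayes device (Stigler, 1990; Ignatiadis et al., 2023). Aggregation by projection goes back to Nemirovski (2000), and grouping units by well-estimated moments is used by Bonhomme et al.\ (2022).

Section \ref{sec:method} defines the estimator and states the upper bounds. Section \ref{sec:lower} gives the lower bounds. All proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{Preliminaries}

Write $|y|$ for the maximum norm and $I(y)=\{j:y_{j}>0\}$. Throughout, $\cX\subset[0,1]^{d}$ has $p$ elements, and each $x\in\cX$ has between $1$ and $m$ nonzero coordinates, where $m$ is fixed. We regard $L$ and its estimators as elements of $\bbR^{\cX}$ with the norm in \eqref{eq:mse}. Fix a constant $A\geq2$. The bias is measured by
\[
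\omega(u)=\max_{x\in\cX}\ \sup\Big\{\frac{|\Lambda(y)-L(y)|}{|y|}:\ I(y)\subset I(x),\ 0<|y|\leq u\wedge1\Big\}.
\]
This function is nondecreasing and at most $m$.

\begin{Assump}[Smoothness of $L$]\label{as:smooth}
Let $s\geq1$. For each $x\in\cX$ there is a polynomial $Q_{x}$ of degree less than $s$ such that $|L(y)-Q_{x}(y)|\leq A|y-x|^{s}$ for all $y\in[0,\infty)^{d}$ with $I(y)\subset I(x)$.
\end{Assump}

\begin{Assump}[Effective dimension]\label{as:dim}
Let $D\geq1$. Whenever $Y_{x}$ is a square-integrable function of $(U_{1}^{(j)})_{j\in I(x)}$ for each $x\in\cX$,
\[
\Var\Big(\sum_{x\in\cX}Y_{x}\Big)\leq\frac pD\sum_{x\in\cX}\Var(Y_{x}).
\]
\end{Assump}

\begin{Remark}
Both assumptions always hold with $s=1$, $A\geq m$, and $D=1$. Since $L$ grows linearly, uniformly bounded derivatives up to order $\lceil s\rceil$ within a fixed distance of each $x$ give Assumption \ref{as:smooth}. If the matrix of maximal correlations between the $p$ subvectors has row sums at most $\kappa$, then one can take $D=p/\kappa$. Thus $D=p$ for independent subvectors. One can take $D$ of order $p$ for the neighboring pairs of a lattice field with a finite range of dependence, or of a Markov chain whose one-step maximal correlations are bounded away from one.
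\end{Remark}

The next assumption is used to obtain explicit rates. The estimator does not depend on $\beta$.

\begin{Assump}[Polynomial bias envelope]\label{as:env}
For some $\beta>0$, $\omega(u)\leq Au^{\beta}$ for all $u>0$.
\end{Assump}

For a fixed distribution, the second-order condition with $\rho<0$ gives such a bound for every $\beta<|\rho|$. Assumption \ref{as:env} is weaker, since it says nothing about the shape of the bias.

At a very high threshold, the randomness of the order statistics creates a bias of its own, which averaging over $\cX$ does not remove. We reduce it with signed weights. A \emph{batch} consists of $m+1$ disjoint blocks of $N$ observations, numbered $0,\dots,m$. Let $\bar s=\lceil s\rceil$, let $k\leq N/\bar s$ be a positive integer, and put $u=k/(N+1)$. For $\xi\in(0,1]$ and $r=0,\dots,\bar s-1$, let $i_{r}(\xi)=\lceil k\xi\rceil+r\lceil\sqrt k\rceil$, which is at most $N$. Let the weights $w_{r}(\xi)$ solve
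\begin{equation}\label{eq:weights}
\sum_{r=0}^{\bar s-1}w_{r}(\xi)\frac{(i_{r}(\xi))_{a}}{(N+1)_{a}}=(u\xi)^{a},\qquad a=0,\dots,\bar s-1,
\end{equation}
where $(i)_{a}=i(i+1)\cdots(i+a-1)$ and $(i)_{0}=1$. For $x\in\cX$ with $I(x)=\{j_{1}<\dots<j_{m'}\}$, let $T_{l,r}$ be the $i_{r}(x_{j_{l}})$-th largest value of coordinate $j_{l}$ in block $l$. The validation statistic is
\begin{equation}\label{eq:tL}
\tL_{k}(x)=\sum_{r_{1},\dots,r_{m'}}\Big(\prod_{l=1}^{m'}w_{r_{l}}(x_{j_{l}})\Big)\frac{\#\{i\ \text{in block}\ 0:\ X_{i}^{(j_{l})}\geq T_{l,r_{l}}\ \text{for some}\ l\}}{uN}.
\end{equation}

\begin{Prop}\label{pr:val}
The system \eqref{eq:weights} has a unique solution. Under Assumptions \ref{as:first}, \ref{as:smooth}, and \ref{as:dim}, there is a constant $\kappa=\kappa(m,s,A)$ such that for all $e\in\bbR^{\cX}$,
\[
\|\Exp\tL_{k}-L\|\leq\kappa\big\{\omega(2k/N)+k^{-s/2}\big\},\qquad \Var\langle e,\tL_{k}\rangle\leq\frac{\kappa\|e\|^{2}}{kD}.
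\]
\end{Prop}

\subsection{Validated estimator of $L$}

Let $\ell=\lceil\log n\rceil$ and $N=\lfloor n/\ell^{3}\rfloor$. Set aside two disjoint groups of $\ell^{2}$ batches each. The remaining $n_{0}=n(1-o(1))$ observations form the training sample. Let $\cK=\{1,2,4,\dots\}\cap[1,N/\bar s]$. For an affine subspace $V\subset\bbR^{\cX}$, let $P_{V}$ be the orthogonal projection onto $V$ and let $J_{V}=\max(1,\dim V)$. Ties are broken by a fixed rule.

\begin{Def}[Validated projection]\label{def:proj}
Fix $V$ and one of the two groups. For $k\in\cK$, compute $P_{V}\tL_{k}$ on each batch of the group. Among these $\ell^{2}$ points, let $Z_{k}$ be the one that is the center of the smallest closed ball containing more than half of them. Put
\[
v_{k}=k^{-s/2}+\Big(\frac{J_{V}}{kD}\Big)^{1/2},\qquad \hat b_{k}=\max_{k'\in\cK,\,k'\leq k}\big(\|Z_{k}-Z_{k'}\|-\ell v_{k'}\big)_{+}.
\]
The validated projection onto $V$ is $Z_{\hat k}$, where $\hat k$ minimizes $\hat b_{k}+\ell v_{k}$ over $\cK$.
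\end{Def}

\begin{Def}[Validated estimator of $L$]\label{def:est}
Let $V_{1},\dots,V_{H}$ be affine subspaces computed from the training sample. An ordinary estimator counts as a subspace of dimension zero. Let $f_{h}$ be the validated projection onto $V_{h}$ from the first group. If $f_{h}\neq f_{h'}$, let $z_{hh'}$ be the validated projection onto the line through $f_{h}$ and $f_{h'}$ from the second group, and put
\[
\hat t_{hh'}=\Big\langle z_{hh'}-\frac{f_{h}+f_{h'}}2,\ \frac{f_{h'}-f_{h}}{\|f_{h'}-f_{h}\|}\Big\rangle.
\]
Otherwise put $\hat t_{hh'}=0$. Let $\hat h$ minimize $\max_{h'}\hat t_{hh'}$. Then $\Lval(x)$ is $f_{\hat h}(x)$ truncated to $[\max_{j}x_{j},\sum_{j}x_{j}]$.
\end{Def}

The center $Z_{k}$ is the metric median studied by Hsu and Sabato (2016). The choice of $\hat k$ follows Goldenshluger and Lepski (2011), and the choice of $\hat h$ is in the spirit of Devroye and Lugosi (2001). Define
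\[
\psi(J)=\min_{k\in\cK}\Big\{\omega(2k/N)+k^{-s/2}+\Big(\frac{J}{kD}\Big)^{1/2}\Big\}.
\]

\begin{Theo}[Oracle inequality]\label{th:oracle}
Suppose that Assumptions \ref{as:first}, \ref{as:smooth}, and \ref{as:dim} hold and that $H\leq n^{A}$. If $n$ exceeds a constant depending only on $(m,s,A)$, then with probability at least $1-n^{-2}$,
\[
\|\Lval-L\|\leq\min_{h\leq H}\big\{\dist(L,V_{h})+15\,\ell\,\psi(J_{V_{h}})\big\}.
\]
\end{Theo}

\begin{Coro}[Learning the best correction]\label{co:list}
In the setting of Theorem \ref{th:oracle}, suppose that Assumption \ref{as:env} also holds. There is a constant $\kappa=\kappa(m,s,A,\beta)$ such that for $n\geq\kappa$ and $1\leq J\leq ND$,
\begin{equation}\label{eq:psi}
15\,\ell\,\psi(J)\leq(\log n)^{\kappa}\Big\{\Big(\frac{J}{nD}\Big)^{\beta/(2\beta+1)}+n^{-\beta s/(2\beta+s)}\Big\}.
\end{equation}
Hence, with probability at least $1-n^{-2}$, every estimator $\check L$ in the list satisfies
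\[
\|\Lval-L\|\leq\|\check L-L\|+(\log n)^{\kappa}\big\{(nD)^{-\beta/(2\beta+1)}+n^{-\beta s/(2\beta+s)}\big\}.
\]
\end{Coro}

\begin{Remark}
The list may contain the estimators of Foug\`eres et al.\ (2015), Beirlant et al.\ (2016), and Zou (2022), over a polynomial grid of thresholds, values of $\rho$, and penalties. A continuum of values of $\rho$ can also be included. For fixed $k$ and $a\in(0,1)$, the corrections $\hL_{ka}+(\hL_{ka}-\hL_{k})/(a^{r}-1)$, $r<0$, lie on one line. Theorem \ref{th:oracle} then compares $\Lval$ with the best $r$ for the realized training sample, whether or not that value is the true $\rho$.
\end{Remark}

\subsection{Estimation of $L$ in an unknown family}\label{sec:family}

From now on, $m=2$ and each $x\in\cX$ is the indicator vector of a pair $j<j'$. Thus $L(x)$ is the extremal coefficient of the pair, and $2-L(x)$ is its tail dependence coefficient. Let $C_{x}$ be the distribution function of $(U_{1}^{(j)},U_{1}^{(j')})$. Using the training sample and its ranks only, let
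\[
\hC_{x}(z)=n_{0}^{-1}\#\big\{i:R_{i}^{(j)}\leq n_{0}z_{1},\ R_{i}^{(j')}\leq n_{0}z_{2}\big\}.
\]

We now allow the correction to be a general function of $\hC_{x}$, shared by all pairs. Let $\cG_{K}=(2^{-K}\mathbb{Z})^{2}\cap(0,1)^{2}$, and let $|\cdot|_{K}$ be the maximum norm over $\cG_{K}$. For $\delta>0$, greedily choose a maximal subset of $\cX$ whose empirical copulas are at mutual $|\cdot|_{K}$-distance greater than $\delta$. Call its elements centers, and assign each $x$ to a center $x^{\circ}$ with $|\hC_{x}-\hC_{x^{\circ}}|_{K}\leq\delta$. Let $V_{K,\delta}$ be the space of functions of $x$ that depend only on $x^{\circ}$.

In this subsection, the list defining $\Lval$ contains the spaces $V_{K,2^{-i}}$ for $1\leq K,i\leq\ell$ and the training-sample estimators $\hL_{1},\dots,\hL_{n_{0}}$. It may contain any other candidates, up to $n^{A}$ in total.

\subsubsection{Rate of convergence}

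\begin{Assump}[Unknown $q$-dimensional family]\label{as:fam}
Let $q\geq1$ be an integer. For every $\epsilon\in(0,1]$, the set $\{C_{x}:x\in\cX\}$ can be covered by at most $A\epsilon^{-q}$ balls of radius $\epsilon$ in the supremum norm. Moreover, $|L(x)-L(x')|\leq A\|C_{x}-C_{x'}\|_{\infty}$ for all $x,x'\in\cX$.
\end{Assump}

\begin{Theo}[Rate in an unknown family]\label{th:rate}
Suppose that Assumptions \ref{as:first} and \ref{as:smooth}--\ref{as:fam} hold and that $p\leq n^{A}$. There is a constant $\kappa=\kappa(s,A,\beta,q)$ such that for $n\geq\kappa$,
\[
\MSE(\Lval)^{1/2}\leq(\log n)^{\kappa}\min\Big\{n^{-\beta/(2\beta+1)},\ \ n^{-1/2}+(nD)^{-1/(2+q+1/\beta)}+n^{-\beta s/(2\beta+s)}\Big\}.
\]
The bound given by the first entry of the minimum does not require Assumption \ref{as:fam}.
\end{Theo}

\subsubsection{Efficiency}

\begin{Assump}[Unknown regular family]\label{as:reg}
There are a compact set $\Theta\subset\bbR^{q}$ and copulas $C_{\theta}$, indexed by an open neighborhood of $\Theta$ and not depending on $n$, such that $C_{x}=C_{\theta_{x}}$ with $\theta_{x}\in\Theta$ for every $x\in\cX$. The following conditions hold.
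\begin{enumerate}
\item[(i)] $C_{\theta}$ has a density $c_{\theta}$ that is positive and continuously differentiable on $(0,1)^{2}$. The derivatives $\partial_{j}C_{\theta}(z)$, $j=1,2$, are jointly continuous in $\theta$ and $z\in(0,1)^{2}$.
\item[(ii)] The map $\theta\mapsto\sqrt{c_{\theta}}\in L^{2}([0,1]^{2})$ is injective and continuously differentiable. The score $S_{\theta}=2\nabla_{\theta}\sqrt{c_{\theta}}/\sqrt{c_{\theta}}$ has a nonsingular covariance matrix.
\item[(iii)] For each $\theta$ and $j=1,2$, with $W\sim C_{\theta}$, the variable $W_{j}^{2}(1-W_{j})^{2}\,\Exp[\{\partial_{j}\log c_{\theta}(W)\}^{2}\mid W_{j}]$ is bounded.
\item[(iv)] The extremal coefficient $\lambda(\theta)=2-\lim_{u\downarrow0}C_{\theta}(u,u)/u$ is continuously differentiable in $\theta$.
\end{enumerate}
\end{Assump}

We recall the efficiency bound for one pair when the family is known and the margins are not (Bickel et al., 1993). The tangent space $\cT_{\theta}$ of the margins is the closure in $L^{2}(C_{\theta})$ of the functions
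\begin{equation}\label{eq:tangent}
z\mapsto\sum_{j=1}^{2}\big\{a_{j}'(z_{j})+a_{j}(z_{j})\,\partial_{j}\log c_{\theta}(z)\big\},\qquad a_{1},a_{2}\in C_{c}^{\infty}(0,1).
\end{equation}
The efficient information $\cI_{*}(\theta)$ is the covariance matrix of the projection of $S_{\theta}$ onto $\cT_{\theta}^{\perp}$. It is nonsingular by Lemma \ref{le:info}. No regular estimator of $\lambda(\theta)$ from the observations of one pair has asymptotic variance below
\[
\sigma^{2}(\theta)=\nabla\lambda(\theta)^{\top}\cI_{*}(\theta)^{-1}\nabla\lambda(\theta).
\]

\begin{Theo}[Efficiency without knowledge of the family]\label{th:eff}
Suppose that Assumptions \ref{as:first}, \ref{as:smooth}--\ref{as:env}, and \ref{as:reg} hold with fixed $s$, $A$, and $\beta$, and that $p\leq n^{A}$. Suppose that
\[
\frac2s+\frac1\beta<2\qquad\text{and}\qquad D\geq n^{\gamma}\ \ \text{for some fixed}\ \ \gamma>\frac q2+\frac1{2\beta}.
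\]
If the empirical distribution of $(\theta_{x})_{x\in\cX}$ converges weakly to $\pi$, then
\[
\limsup_{n\to\infty}\ n\MSE(\Lval)\leq\int_{\Theta}\sigma^{2}(\theta)\,\pi(\mathrm{d}\theta).
\]
\end{Theo}

\begin{Remark}
Consider the Clayton copulas $C_{\theta}(z)=(z_{1}^{-\theta}+z_{2}^{-\theta}-1)^{-1/\theta}$ with $\Theta=[1,2]$. Here $\partial_{j}\log c_{\theta}=O(1/z_{j})$ and $S_{\theta}=O(1+|\log z_{1}z_{2}|)$, and the conditions on the family hold with $q=\beta=1$ and any $s$. Hence $n^{1+\epsilon}$ independent pairs suffice when $s>2$.

Now add to each $C_{\theta}$ a small fixed multiple of $z_{2}^{3/4}\sin(\log z_{2})\Delta_{1/4}(z)$, with $\Delta_{1/4}$ as in \eqref{eq:Delta}. This leaves $L$ unchanged, and the theorem applies with $\beta=3/4$ and $s=4$. The leading bias on the diagonal is now a multiple of $u^{3/4}\sin(\log u)$. So the theorem covers families for which the second-order condition fails and there is no $\rho$ to estimate.
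\end{Remark}

\section{Lower Bounds}\label{sec:lower}

Let $d=2p$ and let $\cX$ index $p$ disjoint pairs. Let $\mathcal{P}$ be the class of distributions with uniform margins and independent pairs that satisfy Assumptions \ref{as:first}, \ref{as:smooth}, and \ref{as:env}. On this class, Assumption \ref{as:dim} holds with $D=p$. The infima below run over all estimators, which may use the known margins.

\begin{Theo}[Minimax lower bounds]\label{th:lower}
Fix $\beta>0$, $s\geq1$, and an integer $q\geq1$, and let $A$ exceed a constant depending only on them. There is a constant $\kappa>0$ such that the following hold for all $n,p\geq1$.
\begin{enumerate}
\item[(a)] For every integer $1\leq J\leq p$ there is a linear space $V$ of dimension $J$ such that
\[
\inf_{\check L}\ \sup_{\mathcal{P}:\,L\in V}\MSE(\check L)^{1/2}\geq\kappa\Big(\frac{J}{np}\Big)^{\beta/(2\beta+1)}.
\]
For $J=1$, this holds even if $L$ is known to be one of two given functions.
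\item[(b)] If $\mathcal{P}_{q}\subset\mathcal{P}$ is the subclass satisfying Assumption \ref{as:fam}, then
\[
\inf_{\check L}\ \sup_{\mathcal{P}_{q}}\MSE(\check L)^{1/2}\geq\kappa\min\Big\{n^{-\beta/(2\beta+1)},\ \ n^{-1/2}+(np)^{-1/(2+q+1/\beta)}\Big\}.
\]
\end{enumerate}
\end{Theo}

By part (a), the first term in \eqref{eq:psi} is optimal up to logarithms. When $p$ is bounded, choosing between just two candidates can cost $n^{-\beta/(2\beta+1)}$, which is the full error of the uncorrected estimator. The gain in Corollary \ref{co:list} therefore requires a growing dimension.

If $2/s+1/\beta\leq2$, then $n^{-\beta s/(2\beta+s)}\leq n^{-1/2}$, and part (b) matches Theorem \ref{th:rate}. In that case, for $p\asymp n^{\gamma}$, the minimax root mean squared error over $\mathcal{P}_{q}$ is $n^{-e(\gamma)}$ up to logarithms, where
\[
e(\gamma)=
\begin{cases}
\beta/(2\beta+1), & 0\leq\gamma\leq q\beta/(2\beta+1),\\
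(1+\gamma)/(2+q+1/\beta), & q\beta/(2\beta+1)\leq\gamma\leq q/2+1/(2\beta),\\
1/2, & \gamma\geq q/2+1/(2\beta).
\end{cases}
\]
The estimator $\Lval$ attains all three regimes without knowing $q$ or $\beta$.

\begin{Remark}
The term $n^{-\beta s/(2\beta+s)}$ comes from the unknown margins, and its sharpness is not examined here. It is the reason for the condition $2/s+1/\beta<2$ in Theorem \ref{th:eff}. That theorem holds for each fixed family, whereas the least favorable families in Theorem \ref{th:lower} depend on $n$. All bounds concern the error averaged over $\cX$. The logarithmic factors and the sample splitting have not been optimized, and we make no claim about performance at moderate sample sizes.
\end{Remark}

\appendix
\section{Technical Proofs}

We write $\lesssim$ for an inequality up to a constant that depends only on the fixed parameters of the statement being proved.

\begin{proof}[Proof of Proposition \ref{pr:val}]
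\emph{Weights.} The $i$-th smallest of $N$ independent uniform variables can be represented as $\tau=G_{i}/G_{N+1}$, where $G_{i}$ is the $i$-th partial sum of independent standard exponential variables. The ratio $\tau$ is independent of $G_{N+1}$, and $\Exp\tau^{a}=(i)_{a}/(N+1)_{a}$ for integers $a\geq0$. For real $a\geq1$, independence and Jensen's inequality give
\[
\Exp|(N+1)\tau-i|^{a}\leq\Exp\Big|G_{i}-\frac{i}{N+1}G_{N+1}\Big|^{a}\leq\kappa_{a}\,i^{a/2},
\]
where $\kappa_{a}$ depends only on $a$. Let $\tau_{r}$ correspond to $i=i_{r}(\xi)$, and put $Y_{r}=\sqrt k(\tau_{r}/u-\xi)$. Since $i_{r}(\xi)\leq\bar sk$ and $|i_{r}(\xi)-k\xi|\lesssim\sqrt k$, each absolute moment of $Y_{r}$ is bounded uniformly in $N$, $k$, and $\xi$.

The system \eqref{eq:weights} says that $\sum_{r}w_{r}\Exp Q(\tau_{r}/u)=Q(\xi)$ for every polynomial $Q$ of degree less than $\bar s$. Equivalently,
\[
\sum_{r}w_{r}\Exp Y_{r}^{a}=\ind\{a=0\},\qquad a=0,\dots,\bar s-1.
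\]
Here $\Exp Y_{r}^{a}$ is a polynomial of degree $a$ in $i_{r}/\sqrt k$, with leading coefficient $(N+1)^{a}/(N+1)_{a}\geq1/a!$. The determinant of this system is the product of these leading coefficients and the Vandermonde determinant of the nodes $i_{r}/\sqrt k$. The nodes are at least $1$ apart, so the determinant is bounded away from zero. By Cramer's rule, the solution is unique and $|w_{r}|\lesssim1$.

\emph{Bias.} Fix $x$. For a multi-index $r=(r_{1},\dots,r_{m'})$, write $w_{r}$ for the product of weights in \eqref{eq:tL} and $B_{r}$ for the count. Let $y_{r}$ have $j_{l}$-th coordinate $\{1-F_{j_{l}}(T_{l,r_{l}})\}/u$, and zeros outside $I(x)$. Its coordinates come from different blocks and are independent. Hence, for each fixed $a\geq1$,
\begin{equation}\label{eq:repro}
\sum_{r}w_{r}\Exp Q_{x}(y_{r})=Q_{x}(x)=L(x),\qquad \Exp|y_{r}-x|^{a}\lesssim k^{-a/2}.
\end{equation}
Given $y_{r}$, the count $B_{r}$ is binomial with parameters $N$ and $\Lambda(uy_{r})$. Thus $\Exp\tL_{k}(x)=\sum_{r}w_{r}\Exp\Lambda(uy_{r})/u$. If $|y_{r}|>2$, then $|y_{r}-x|\geq|y_{r}|/2>1$. By the homogeneity of $L$ and $\omega\leq m$, we therefore always have
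\[
|\Lambda(uy_{r})/u-Q_{x}(y_{r})|\leq|y_{r}|\,\omega(u|y_{r}|)+A|y_{r}-x|^{s}\leq2\omega(2u)+(2m+A)|y_{r}-x|^{s}.
\]
Together with \eqref{eq:repro}, this gives the bias bound at every $x$.

\emph{Variance.} The conditional variance of $B_{r}/(uN)$ is at most $m|y_{r}|/(uN)$, and $uN\geq k/2$. Its conditional mean is within $m|y_{r}-x|$ of the constant $\Lambda(ux)/u$. By \eqref{eq:repro}, $\Var\tL_{k}(x)\lesssim1/k$.

Enumerate the observations of the batch, and write $\tL_{k}(x)-\Exp\tL_{k}(x)=\sum_{i}M_{i}(x)$ as a sum of Doob martingale differences. Given the first $i-1$ observations, $M_{i}(x)$ is a centered function of $(U_{i}^{(j)})_{j\in I(x)}$. Applying Assumption \ref{as:dim} conditionally gives
\[
\Var\langle e,\tL_{k}\rangle=\frac1{p^{2}}\sum_{i}\Exp\Big(\sum_{x}e(x)M_{i}(x)\Big)^{2}\leq\frac1{pD}\sum_{x}e(x)^{2}\Var\tL_{k}(x)\lesssim\frac{\|e\|^{2}}{kD}.\qedhere
\]
\end{proof}

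\begin{Lemma}\label{le:proj}
Suppose that Assumptions \ref{as:first}, \ref{as:smooth}, and \ref{as:dim} hold, and let $V$ be a fixed affine subspace. If $n$ exceeds a constant depending only on $(m,s,A)$, then with probability at least $1-|\cK|\exp(-\ell^{2}/8)$,
\[
\|Z_{\hat k}-P_{V}L\|\leq3\,\ell\,\psi(J_{V}).
\]
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{le:proj}]
Write $\omega_{k}=\omega(2k/N)$. If $(e_{i})$ is an orthonormal basis of the linear space parallel to $V$, then
\[
\|P_{V}\tL_{k}-P_{V}L\|\leq\|\Exp\tL_{k}-L\|+\Big(\sum_{i}\langle e_{i},\tL_{k}-\Exp\tL_{k}\rangle^{2}\Big)^{1/2}.
\]
By Proposition \ref{pr:val} and Markov's inequality, this is at most $r_{k}=\kappa_{0}(\omega_{k}+v_{k})$ with probability at least $3/4$, for some $\kappa_{0}=\kappa_{0}(m,s,A)$. Call such a point good. By Hoeffding's inequality, outside an event of probability at most $|\cK|\exp(-\ell^{2}/8)$, more than half of the $\ell^{2}$ points are good for every $k\in\cK$. We work outside this event.

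The ball of radius $2r_{k}$ around a good point contains all good points. So the ball that defines $Z_{k}$ has radius at most $2r_{k}$, and it must contain a good point. Therefore
\begin{equation}\label{eq:Zk}
\|Z_{k}-P_{V}L\|\leq3\kappa_{0}(\omega_{k}+v_{k}),\qquad k\in\cK.
\end{equation}
Assume that $\ell\geq6\kappa_{0}$. Since $\omega_{k}$ is nondecreasing and $v_{k}$ is decreasing, \eqref{eq:Zk} gives $\|Z_{k}-Z_{k'}\|\leq\ell(\omega_{k}+v_{k'})$ for $k'\leq k$. Hence $\hat b_{k}\leq\ell\omega_{k}$.

Fix $k\in\cK$. The distance $\|Z_{\hat k}-Z_{k}\|$ is at most $\hat b_{k}+\ell v_{\hat k}$ if $\hat k\leq k$, and at most $\hat b_{\hat k}+\ell v_{k}$ otherwise. By the definition of $\hat k$, both bounds are at most $2(\hat b_{k}+\ell v_{k})\leq2\ell(\omega_{k}+v_{k})$. Add \eqref{eq:Zk} and minimize over $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:oracle}]
Apply Lemma \ref{le:proj} to each $V_{h}$, conditionally on the training sample. Apply it also to each line, conditionally on the training sample and the first group. The total failure probability is at most $(H+H^{2})|\cK|\exp(-\ell^{2}/8)$, which is below $n^{-2}$ for large $n$. On the remaining event, $d_{h}=\|f_{h}-L\|$ satisfies
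\begin{equation}\label{eq:dh}
d_{h}\leq\dist(L,V_{h})+3\ell\psi(J_{V_{h}}).
\end{equation}

Define $t_{hh'}$ like $\hat t_{hh'}$, with $L$ in place of $z_{hh'}$. Replacing $L$ by its projection onto the line does not change $t_{hh'}$. Hence $|\hat t_{hh'}-t_{hh'}|\leq\epsilon$, where $\epsilon=3\ell\psi(1)$. Expanding the squares gives
\[
d_{h}^{2}-d_{h'}^{2}=2\|f_{h}-f_{h'}\|\,t_{hh'}.
\]
Let $h^{*}$ minimize $d_{h}$. Then $t_{h^{*}h'}\leq0$ for all $h'$, so $\hat t_{\hat hh^{*}}\leq\max_{h'}\hat t_{h^{*}h'}\leq\epsilon$ and $t_{\hat hh^{*}}\leq2\epsilon$. It follows that
\[
d_{\hat h}^{2}-d_{h^{*}}^{2}\leq4\epsilon\,(d_{\hat h}+d_{h^{*}}),
\]
and thus $d_{\hat h}\leq d_{h^{*}}+12\ell\psi(1)$. Combine this with \eqref{eq:dh} and $\psi(1)\leq\psi(J_{V_{h}})$. The truncation interval contains $L(x)$, so truncation cannot increase the error.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:list}]
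Let $r$ be the larger of $\{J/(ND)\}^{\beta/(2\beta+1)}$ and $N^{-\beta s/(2\beta+s)}$. Then $1\leq Nr^{1/\beta}\leq N$. The largest $k\in\cK$ not exceeding $Nr^{1/\beta}$ is at least $Nr^{1/\beta}/(2\bar s)$. For this $k$, each of the three terms in $\psi(J)$ is $\lesssim r$. Since $N\asymp n/\ell^{3}$, this proves \eqref{eq:psi}. The second claim is Theorem \ref{th:oracle} with $J_{V_{h}}=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
Fix a pair. In each coordinate, the sets $\{i:R_{i}^{(j)}\leq t\}$ and $\{i:U_{i}^{(j)}\leq t/n_{0}\}$ are nested. Hence, if $\mathbb{F}$ is the empirical distribution function of the $U$-pair in the training sample, with margins $\mathbb{F}_{1}$ and $\mathbb{F}_{2}$, then
\begin{equation}\label{eq:nested}
|\hC_{x}(z)-\mathbb{F}(z)|\leq\sum_{j=1}^{2}\big|\mathbb{F}_{j}(z_{j})-\lfloor n_{0}z_{j}\rfloor/n_{0}\big|.
\end{equation}
We have $\hL_{k}(x)=2-(n_{0}/k)\hC_{x}(k/n_{0},k/n_{0})$. By \eqref{eq:nested} and the binomial variance formula,
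\[
\MSE(\hL_{k})^{1/2}\lesssim k^{-1/2}+\omega(k/n_{0}).
\]
Take $k\asymp n^{2\beta/(2\beta+1)}$ and apply Corollary \ref{co:list}. Since $D\geq1$, $s\geq1$, and $\|\Lval-L\|\leq1$, this gives the first entry of the minimum.

For the second entry we use the inequality of Kiefer (1961): there is a universal constant $\kappa_{1}$ such that, for every bivariate distribution $C_{x}$ and $t>0$, $\Prob(\sqrt{n_{0}}\|\mathbb{F}-C_{x}\|_{\infty}>t)\leq\kappa_{1}\exp(-t^{2})$. With \eqref{eq:nested}, it gives a universal $\kappa_{2}$ such that, for large $n$,
\begin{equation}\label{eq:kiefer}
\Prob\big(\sqrt n\,\|\hC_{x}-C_{x}\|_{\infty}>t\big)\leq\kappa_{2}\exp(-t^{2}/\kappa_{2}).
\end{equation}
Since $p\leq n^{A}$, for large $n$ we have, with probability at least $1-n^{-2}$,
\begin{equation}\label{eq:event}
\max_{x\in\cX}\|\hC_{x}-C_{x}\|_{\infty}\leq\ell/\sqrt n.
\end{equation}

Let $\delta$ be the smallest power of $2$ that is at least $\max\{4\ell/\sqrt n,\ (nD)^{-1/(2+q+1/\beta)}\}$. For large $n$, the space $V=V_{\ell,\delta}$ is in the list. On \eqref{eq:event}, the true copulas of distinct centers are more than $\delta/2$ apart. By Assumption \ref{as:fam}, $J_{V}\leq A(\delta/4)^{-q}$. Hence $J_{V}/(nD)\lesssim\delta^{2+1/\beta}$, and in particular $J_{V}\leq ND$ for large $n$.

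The difference of two copulas vanishes on the boundary of the square and is $1$-Lipschitz in each variable. Thus, on \eqref{eq:event},
\[
\|C_{x}-C_{x^{\circ}}\|_{\infty}\leq|C_{x}-C_{x^{\circ}}|_{\ell}+2^{-\ell}\leq\delta+2\ell/\sqrt n+2^{-\ell}\leq2\delta.
\]
The function $x\mapsto L(x^{\circ})$ belongs to $V$, so $\dist(L,V)\leq2A\delta$. Theorem \ref{th:oracle} and \eqref{eq:psi} give the second entry. The exceptional events add at most $2n^{-2}$ to the mean squared error.
\end{proof}

For Theorem \ref{th:eff}, we first show that finitely many values of the empirical copula carry almost all of the efficient information. For $z\in(0,1)^{2}$ and $W\sim C_{\theta}$, let
\[
\phi_{z}(W)=\ind\{W\leq z\}-C_{\theta}(z)-\sum_{j=1}^{2}\partial_{j}C_{\theta}(z)\big(\ind\{W_{j}\leq z_{j}\}-z_{j}\big).
\]
Let $\Sigma_{K}(\theta)$ be the covariance matrix of $(\phi_{z})_{z\in\cG_{K}}$. It is continuous in $\theta$. It is nonsingular because $c_{\theta}>0$ and the indicators $\ind\{W\leq z\}$, $z\in\cG_{K}$, are linearly independent modulo additive functions. Let $\Gamma_{K}(\theta)=(C_{\theta}(z))_{z\in\cG_{K}}$, which is continuously differentiable by Assumption \ref{as:reg}(ii). Write $\dot\Gamma_{K}$ for its Jacobian and put $\cI_{K}=\dot\Gamma_{K}^{\top}\Sigma_{K}^{-1}\dot\Gamma_{K}$.

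\begin{Lemma}\label{le:info}
Under Assumption \ref{as:reg}, for every $\theta\in\Theta$, the matrix $\cI_{*}(\theta)$ is nonsingular, and $\cI_{K}(\theta)$ increases to $\cI_{*}(\theta)$ as $K\to\infty$.
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{le:info}]
Drop $\theta$ from the notation and work in the space of centered elements of $L^{2}(C)$. Let $\cF$ be the closed span of the $\phi_{z}$, $z\in\bigcup_{K}\cG_{K}$. We claim that $\cF^{\perp}=\cT$. For a centered $g$, put $G(z)=\int_{[0,z]}g\,\mathrm{d}C$. This function is continuous, and
\begin{equation}\label{eq:orth}
\Exp[g\phi_{z}]=G(z)-\partial_{1}C(z)\,G(z_{1},1)-\partial_{2}C(z)\,G(1,z_{2}).
\end{equation}

Suppose that $gc=\partial_{1}(a_{1}c)$ with $a_{1}\in C_{c}^{\infty}(0,1)$. Then Fubini's theorem and continuity give $G(z)=a_{1}(z_{1})\partial_{1}C(z)$, $G(z_{1},1)=a_{1}(z_{1})$, and $G(1,z_{2})=0$. So $g$ is centered and \eqref{eq:orth} vanishes. The second coordinate is treated in the same way. Hence $\cT\subset\cF^{\perp}$.

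Conversely, let $g\in\cF^{\perp}$, and put $a_{1}=G(\cdot,1)$ and $a_{2}=G(1,\cdot)$. These functions vanish at $0$ and $1$, and $a_{j}'(W_{j})=\Exp[g\mid W_{j}]$ is square integrable. So $a_{j}$ lies in the Sobolev space $H_{0}^{1}(0,1)$. By \eqref{eq:orth} and continuity, $G=a_{1}\partial_{1}C+a_{2}\partial_{2}C$ on $(0,1)^{2}$. Applying $\partial_{1}\partial_{2}$ in the sense of distributions yields $gc=\partial_{1}(a_{1}c)+\partial_{2}(a_{2}c)$. Thus $g$ has the form \eqref{eq:tangent} with $a_{j}\in H_{0}^{1}(0,1)$.

Hardy's inequality states that $\int_{0}^{1}a(t)^{2}\{t(1-t)\}^{-2}\mathrm{d}t\lesssim\int_{0}^{1}a'(t)^{2}\mathrm{d}t$ on $H_{0}^{1}(0,1)$. With Assumption \ref{as:reg}(iii), it shows that \eqref{eq:tangent} defines a bounded map from $H_{0}^{1}(0,1)^{2}$ to $L^{2}(C)$. Since $C_{c}^{\infty}(0,1)$ is dense in $H_{0}^{1}(0,1)$, we obtain $g\in\cT$. This proves the claim.

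The margins of $C_{\theta}$ do not depend on $\theta$, so $\Exp[S\mid W_{j}]=0$. Therefore
\[
\nabla_{\theta}C(z)=\Exp[S\ind\{W\leq z\}]=\Exp[S\phi_{z}].
\]
It follows that $\cI_{K}$ is the covariance matrix of the projection of $S$ onto the span of $(\phi_{z})_{z\in\cG_{K}}$. These spans increase, and their union is dense in $\cF=\cT^{\perp}$. Hence $\cI_{K}$ increases to $\cI_{*}$.

Finally, if $b^{\top}\cI_{*}b=0$, then $\Exp[b^{\top}S\,\ind\{W\leq z\}]=0$ for all $z$. This forces $b^{\top}S=0$ almost surely, and so $b=0$.
\end{proof}

\begin{Lemma}\label{le:link}
Suppose that Assumption \ref{as:reg} holds. For every sufficiently large $K$, the function $\sigma_{K}^{2}=\nabla\lambda^{\top}\cI_{K}^{-1}\nabla\lambda$ is well defined and continuous on $\Theta$. Moreover, there is a Lipschitz function $g:\bbR^{\cG_{K}}\to\bbR$ such that, uniformly in $\theta\in\Theta$,
\[
n\,\Exp_{\theta}\{g(\hC)-\lambda(\theta)\}^{2}\to\sigma_{K}^{2}(\theta).
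\]
Here $\hC$ is the empirical copula of $n_{0}$ observations from $C_{\theta}$, restricted to $\cG_{K}$.
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{le:link}]
The open sets $\{\theta:\cI_{K}(\theta)\ \text{is nonsingular}\}$ increase and cover $\Theta$. By compactness, one of them, with index $K_{0}$, contains $\Theta$. This gives the first assertion.

The Jacobian $\dot\Gamma_{K_{0}}$ has full column rank on $\Theta$. So there is $\epsilon>0$ such that $|\theta-\theta'|\lesssim|\Gamma_{K_{0}}(\theta)-\Gamma_{K_{0}}(\theta')|$ for $\theta,\theta'\in\Theta$ with $|\theta-\theta'|<\epsilon$. The remaining pairs $(\theta,\theta')$ form a compact set. By injectivity, it is covered by the increasing open sets $\{\Gamma_{K}(\theta)\neq\Gamma_{K}(\theta')\}$. Hence $\Gamma_{K}$ is bi-Lipschitz on $\Theta$ for all large $K$.

Fix such a $K$ and put $b=\Sigma_{K}^{-1}\dot\Gamma_{K}\cI_{K}^{-1}\nabla\lambda$. Then $b$ is continuous, $\dot\Gamma_{K}^{\top}b=\nabla\lambda$, and $b^{\top}\Sigma_{K}b=\sigma_{K}^{2}$. Uniformly on $\Theta$, as $|\theta'-\theta|\to0$,
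\[
\lambda(\theta')-\lambda(\theta)-b(\theta)^{\top}\{\Gamma_{K}(\theta')-\Gamma_{K}(\theta)\}=o\big(|\Gamma_{K}(\theta')-\Gamma_{K}(\theta)|\big).
\]
The extension theorem of Whitney (1934) states that continuous values and gradients on a compact set that satisfy this uniform first-order Taylor condition come from a $C^{1}$ function on the whole space. So there is a $C^{1}$ function $g$ with $g\circ\Gamma_{K}=\lambda$ and $(\nabla g)\circ\Gamma_{K}=b$ on $\Theta$. After multiplication by a smooth cutoff, $g$ is Lipschitz.

Let $\theta_{n}\to\theta$ in $\Theta$, sample from $C_{\theta_{n}}$, and put $\mathbb{G}_{n}=\sqrt{n_{0}}(\mathbb{F}-C_{\theta_{n}})$. Lower quadrants form a VC class, so they are Donsker uniformly in the underlying distribution (van der Vaart and Wellner, 1996, Theorem 2.8.3). As the margins are uniform, $\mathbb{G}_{n}$ is asymptotically equicontinuous for the Euclidean distance. For $z\in\cG_{K}$ we have $\hC(z)=\mathbb{F}(\hat z)$, where $\hat z_{j}$ is the $\lfloor n_{0}z_{j}\rfloor$-th smallest value of the $j$-th uniform coordinate. Equicontinuity gives
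\[
\sqrt{n_{0}}(\hat z-z)=-\big(\mathbb{G}_{n}(z_{1},1),\mathbb{G}_{n}(1,z_{2})\big)+o_{\Prob}(1).
\]
By the mean value theorem and Assumption \ref{as:reg}(i),
\[
\sqrt{n_{0}}\{\hC(z)-C_{\theta_{n}}(z)\}=\mathbb{G}_{n}(z)-\partial_{1}C_{\theta}(z)\mathbb{G}_{n}(z_{1},1)-\partial_{2}C_{\theta}(z)\mathbb{G}_{n}(1,z_{2})+o_{\Prob}(1).
\]
By the Lindeberg theorem, this vector is asymptotically centered normal with covariance $\Sigma_{K}(\theta)$. Since $g$ is $C^{1}$ and $n_{0}/n\to1$, the variable $\sqrt n\{g(\hC)-\lambda(\theta_{n})\}$ is asymptotically centered normal with variance $\sigma_{K}^{2}(\theta)$. Its square is uniformly integrable by \eqref{eq:kiefer} and the Lipschitz property. So its second moment converges to $\sigma_{K}^{2}(\theta)$. This holds along every convergent sequence in the compact set $\Theta$, and therefore the convergence is uniform.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:eff}]
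Fix a large $K$ and take $g$ from Lemma \ref{le:link}. This function depends on the unknown family and is used only in the analysis. Let $\delta$ be a power of $2$ between $1/(2\ell\sqrt n)$ and $1/(\ell\sqrt n)$. For large $n$, the space $V=V_{K,\delta}$ is in the list.

We first bound its dimension. Since $\Gamma_{K}$ is Lipschitz, $\Gamma_{K}(\Theta)$ is covered by $O(n^{q/2})$ cubes of side $n^{-1/2}$. On the event \eqref{eq:event}, the restrictions of all the $\hC_{x}$ to $\cG_{K}$ therefore lie in $O(n^{q/2})$ cubes of side $3\ell/\sqrt n$. Each such cube contains at most $(6\ell^{2}+1)^{|\cG_{K}|}$ points at mutual distance greater than $\delta$. As $K$ is fixed, $J_{V}\leq n^{q/2+o(1)}$ on this event.

The assumption on $D$ now gives $J_{V}/(nD)\leq n^{-1-1/(2\beta)-\epsilon}$ for some $\epsilon>0$ and all large $n$. Also, $2/s+1/\beta<2$ means that $\beta s/(2\beta+s)>1/2$. By \eqref{eq:psi}, on the event \eqref{eq:event}, $15\ell\psi(J_{V})$ is bounded by a deterministic sequence that is $o(n^{-1/2})$.

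Next put $\check L(x)=g(\hC_{x})$. The function $x\mapsto g(\hC_{x^{\circ}})$ belongs to $V$, and it differs from $\check L$ by $O(\delta)=o(n^{-1/2})$ at every $x$. So $\dist(L,V)\leq\|\check L-L\|+o(n^{-1/2})$. By Theorem \ref{th:oracle}, with probability at least $1-2n^{-2}$,
\[
\|\Lval-L\|\leq\|\check L-L\|+o(n^{-1/2}),
\]
with a deterministic remainder. Since $\|\Lval-L\|\leq1$ always, Minkowski's inequality yields
\[
\{n\MSE(\Lval)\}^{1/2}\leq\{n\MSE(\check L)\}^{1/2}+o(1).
\]
By Lemma \ref{le:link},
\[
n\MSE(\check L)=\frac1p\sum_{x\in\cX}\sigma_{K}^{2}(\theta_{x})+o(1)\to\int\sigma_{K}^{2}\,\mathrm{d}\pi.
\]
The estimator $\Lval$ does not depend on our choice of $K$, so we may let $K\to\infty$. By Lemma \ref{le:info}, $\sigma_{K}^{2}$ decreases to $\sigma^{2}$. Dominated convergence completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
\emph{Construction.} Let $C^{*}$ have the symmetric density
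\[
c^{*}(y)=
\begin{cases}
2y_{1}y_{2}/(y_{1}+y_{2})^{3}, & y_{1},y_{2}\leq1/2,\\
2\{1-(1+2y_{1})^{-2}\}, & y_{1}\leq1/2<y_{2},\\
1, & y_{1},y_{2}>1/2.
\end{cases}
\]
Direct integration shows that $C^{*}$ is a copula and that $C^{*}(y)=y_{1}y_{2}/(y_{1}+y_{2})$ on $(0,1/2]^{2}$.

Take smooth functions $\varphi$ and $\zeta$ with values in $[0,1]$. Let $\varphi$ be supported in $(-1/2,1/2)$ with $\varphi(0)=1$, and let $\zeta$ equal $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. For $0<\eta\leq1/4$, put
\begin{equation}\label{eq:Delta}
\Delta_{\eta}(y)=y_{2}\,\varphi\big(\log(y_{1}/y_{2})\big)\,\zeta(y_{2}/\eta).
\end{equation}
This function extends continuously by zero to the boundary of the unit square, and it is supported in $[0,1/2]^{2}$. On its support, $y_{1}\asymp y_{2}\leq\eta$ and $|\partial_{1}\partial_{2}\Delta_{\eta}|\lesssim1/y_{2}\asymp c^{*}$.

Take also nonzero smooth functions $\Xi_{1},\dots,\Xi_{q}$ with disjoint compact supports in $(1/2,1)^{2}$ and $|\partial_{1}\partial_{2}\Xi_{i}|\leq1/2$. For $t\in[0,1]^{q}$, $\nu\in\{-1,1\}$, and $0<\epsilon\leq\eta^{\beta}$ below a small constant,
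\[
C_{t,\nu}=C^{*}+\sum_{i=1}^{q}t_{i}\Xi_{i}+\nu\epsilon\Delta_{\eta}
\]
is a copula. Taking it as the distribution of a $U$-pair gives
\[
L(y)=y_{1}+y_{2}-\frac{y_{1}y_{2}}{y_{1}+y_{2}}-\nu\epsilon\,y_{2}\,\varphi\big(\log(y_{1}/y_{2})\big),\qquad L(1,1)=\frac32-\nu\epsilon.
\]
Assumption \ref{as:smooth} holds for large $A$. The ratio $|\Lambda(y)-L(y)|/|y|$ is zero for $|y|\leq\eta/2$, at most $\epsilon\leq\eta^{\beta}$ for $|y|\leq1/2$, and always at most $1$. Hence $\omega(u)\leq(2u)^{\beta}$, and Assumption \ref{as:env} holds. Bounding the Kullback--Leibler divergence by the $\chi^{2}$-divergence gives
\begin{equation}\label{eq:kl}
\mathrm{KL}(C_{t,1},C_{t,-1})\lesssim\epsilon^{2}\int_{\operatorname{supp}\Delta_{\eta}}\frac{\mathrm{d}y}{y_{2}}\lesssim\epsilon^{2}\eta.
\end{equation}

\emph{Reduction to testing.} Divide the $p$ independent pairs into $J$ nonempty groups of size at most $2p/J$. Give group $i$ the copula $C_{t^{(i)},\nu_{i}}$, where the $t^{(i)}$ are fixed and the $\nu_{i}$ are independent uniform signs. Suppose that
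\begin{equation}\label{eq:small}
(np/J)\,\epsilon^{2}\eta\ \ \text{is below a sufficiently small constant.}
\end{equation}
By \eqref{eq:kl} and Pinsker's inequality, two laws $P_{+}$ and $P_{-}$ of the whole sample that differ in one sign are at total variation distance at most $1/2$. For any estimator and any $x$ in the affected group,
\[
\tfrac12\sum_{\pm}\Exp_{\pm}\{\check L(x)-\tfrac32\pm\epsilon\}^{2}\geq\epsilon^{2}\int\min(\mathrm{d}P_{+},\mathrm{d}P_{-})\geq\epsilon^{2}/2.
\]
Averaging over the other signs and over $x$ shows that the largest mean squared error over all sign choices is at least $\epsilon^{2}/2$.

\emph{Part (a).} Take $t^{(i)}=0$, $\epsilon=\kappa_{0}\{J/(np)\}^{\beta/(2\beta+1)}$ with $\kappa_{0}$ small, and $\eta=\epsilon^{1/\beta}$. Then \eqref{eq:small} holds. Let $V$ be the space of functions that are constant on each group. For $J=1$, the construction uses only two distributions.

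\emph{Part (b).} The copulas $C_{t,\nu}$ form two Lipschitz images of $[0,1]^{q}$, so the covering condition in Assumption \ref{as:fam} holds for large $A$.

First let $r=(np)^{-1/(2+q+1/\beta)}$ and $J=\min(p,\lceil r^{-q}\rceil)$, and choose $\epsilon$ and $\eta$ as in part (a). Then $\epsilon\asymp\min\{n^{-\beta/(2\beta+1)},r\}$. Choose the $t^{(i)}$ on a regular grid, at mutual distances $\gtrsim r$. Copulas of different groups are then at distance $\gtrsim r$, while their extremal coefficients differ by at most $2\epsilon\lesssim r$. So Assumption \ref{as:fam} holds, and the minimax root mean squared error is $\gtrsim\min\{n^{-\beta/(2\beta+1)},r\}$.

Second, let $J=p$, $t^{(i)}=0$, $\eta=1/4$, and $\epsilon=\kappa_{0}n^{-1/2}$. Again \eqref{eq:small} holds. Only two copulas occur. They are at distance $2\epsilon\|\Delta_{1/4}\|_{\infty}\geq\epsilon/4$, and their extremal coefficients differ by $2\epsilon$. So Assumption \ref{as:fam} holds, and the minimax root mean squared error is $\gtrsim n^{-1/2}$. The larger of the two lower bounds gives part (b).
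\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aghbalou, A., Bertail, P., Portier, F., and Sabourin, A. (2022). Cross-validation on extreme regions. arXiv:2202.00488.

Beirlant, J., Escobar-Bach, M., Goegebeur, Y., and Guillou, A. (2016). Bias-corrected estimation of stable tail dependence function. \emph{J. Multivariate Anal.} 143, 453--466.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y., and Wellner, J. A. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.

Bonhomme, S., Lamadon, T., and Manresa, E. (2022). Discretizing unobserved heterogeneity. \emph{Econometrica} 90, 625--643.

B\"ucher, A., Choi, Y., Effertz, K., and Volgushev, S. (2026). Empirical tail dependence functions in high dimensions: uniform linearizations and inference. arXiv:2604.00585.

Carpentier, A. and Kim, A. K. H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. \emph{Statist. Sinica} 25, 1133--1144.

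Chen, X., Fan, Y., and Tsyrennikov, V. (2006). Efficient estimation of semiparametric multivariate copula models. \emph{J. Amer. Statist. Assoc.} 101, 1228--1240.

Devroye, L. and Lugosi, G. (2001). \emph{Combinatorial Methods in Density Estimation}. Springer.

Drees, H. and Huang, X. (1998). Best attainable rates of convergence for estimators of the stable tail dependence function. \emph{J. Multivariate Anal.} 64, 25--46.

Foug\`eres, A.-L., de Haan, L., and Mercadier, C. (2015). Bias correction in multivariate extremes. \emph{Ann. Statist.} 43, 903--934.

Frahm, G., Junker, M., and Schmidt, R. (2005). Estimating the tail-dependence coefficient: properties and pitfalls. \emph{Insurance Math. Econom.} 37, 80--100.

Goegebeur, Y., Guillou, A., and Qin, J. (2017). On kernel estimation of the second order rate parameter in multivariate extreme value statistics. \emph{Statist. Probab. Lett.} 128, 35--43.

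Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.} 39, 1608--1632.

Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. \emph{J. Mach. Learn. Res.} 17(18), 1--40.

Huang, X. (1992). \emph{Statistics of Bivariate Extreme Values}. PhD thesis, Erasmus University Rotterdam.

Ignatiadis, N., Saha, S., Sun, D. L., and Muralidharan, O. (2023). Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. \emph{J. Amer. Statist. Assoc.} 118, 987--999.

Kiefer, J. (1961). On large deviations of the empiric d.f.\ of vector chance variables and a law of the iterated logarithm. \emph{Pacific J. Math.} 11, 649--660.

Lederer, J., Sabourin, A., and Taheri, M. (2025). Adaptive tail index estimation: minimal assumptions and non-asymptotic guarantees. arXiv:2505.22371.

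Nemirovski, A. (2000). Topics in non-parametric statistics. In \emph{Lectures on Probability Theory and Statistics}, Lecture Notes in Math.\ 1738. Springer.

Northrop, P. J., Attalides, N., and Jonathan, P. (2017). Cross-validatory extreme value threshold selection and uncertainty with application to ocean storm severity. \emph{J. R. Stat. Soc. Ser. C} 66, 93--120.

Stigler, S. M. (1990). A Galtonian perspective on shrinkage estimators. \emph{Statist. Sci.} 5, 147--155.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Whitney, H. (1934). Analytic extensions of differentiable functions defined in closed sets. \emph{Trans. Amer. Math. Soc.} 36, 63--89.

Zhou, Z. (2026). Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077.

Zou, N. (2022). Estimating POT second-order parameter for bias correction. arXiv:2212.08331.

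\endgroup
\end{document}
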